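# Pruning Can Beat Submodular Width for Boolean Conjunctive Queries and Idempotent Sum-Product Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a combinatorial algorithm that evaluates any fixed Boolean Conjunctive Query, as well as its minimum-weight version, in time $\tilde O(|I|^{\mathsf{prw}})$. The exponent is a new parameter, the *pruning width*. It lies between the clique embedding power and the submodular width, and it can be smaller than the adaptive width. For the Wagner graph it is at most $12/5$, while the submodular width is at least $5/2$. For an infinite family of graphs it equals the clique embedding power and is asymptotically at most $5/6$ of the submodular width. On this family, our exponent is optimal among combinatorial algorithms under the Boolean Clique Conjecture. We also consider idempotent semirings that have $O(\log |I|)$-bit elements and are accessed through an oracle. For every query, we characterize the optimal exponent of the number of oracle calls made by a randomized algorithm. In this model the boat queries need quadratic time, unconditionally.

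## 1 Introduction

The submodular width of Marx [17] is the standard benchmark for evaluating a Boolean Conjunctive Query (BCQ). The PANDA algorithm of Abo Khamis, Ngo and Suciu [4] evaluates a BCQ with hypergraph $\mathcal H$ on an input $I$ in time $\tilde O(|I|^{\mathsf{subw}(\mathcal H)})$. It is *combinatorial*, in the usual informal sense that it avoids fast matrix multiplication and similar algebraic methods.

Fan, Koutris and Zhao [11] introduced the *clique embedding power* $\mathsf{emb}(\mathcal H)$, a conditional lower bound on the exponent of combinatorial algorithms. They showed that $\mathsf{emb}=\mathsf{subw}$ for many queries, but not for their two *boat queries*. They asked whether a combinatorial algorithm can beat PANDA on any BCQ, and which of the two bounds is to blame for the gap. Bringmann and Gorbachev [8] recently reported that they know no graph pattern on which submodular width can be beaten combinatorially.

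One possible route is through non-Shannon inequalities, since the entropic width can be smaller than the submodular width [16]. This route cannot lead below the *adaptive width* $\mathsf{adw}(\mathcal H)$, which also bounds from below the exponent of tropical circuits [12]. We show that a combinatorial algorithm can go below the adaptive width, using only Shannon inequalities.

The idea is that an algorithm can create functional dependencies that its input does not have. Take a set $C$ of variables and fix the values of its neighbors. It is safe to keep only the best assignment to $C$. In the resulting table, the neighbors of $C$ determine $C$. Dynamic programming uses this fact to eliminate $C$, and so it must work with sets that fit into one tree decomposition. We instead keep $C$, prune many crossing sets, and join the pruned tables. Together, their dependencies can make this join cheaper than any tree decomposition.

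**Our Contributions.**

- We define the *pruning width* $\mathsf{prw}$ and the *coded embedding power* $\mathsf{cemb}$, and prove that $\mathsf{emb}\le\mathsf{cemb}\le\mathsf{prw}\le\mathsf{subw}$ (Section 3).
- We evaluate every fixed query over the Boolean and tropical semirings deterministically in time $\tilde O(|I|^{\mathsf{prw}})$. A randomized version has the same bound over all idempotent semirings with polynomially many elements (Section 4).
- We show that the Wagner graph, which has eight vertices, satisfies $\mathsf{prw}\le 12/5<5/2\le\mathsf{adw}$. For the $t$-fold blow-up of the 5-cycle with $t\ge30$, we show that
$$\mathsf{emb}=\mathsf{prw}=\frac{5t^2}{4t-1}<\frac{3t}{2}\le \mathsf{adw}\le\mathsf{subw}.$$
On these blow-ups the conditional lower bound of [11] is attained, and PANDA's exponent is not optimal (Section 5).
- For every hypergraph, we prove that $\mathsf{cemb}$ is the optimal exponent of the number of semiring operations, for randomized algorithms with oracle access to an idempotent semiring with $O(\log|I|)$-bit elements. For both boat queries $\mathsf{cemb}=2$, so in this model their gap closes from below (Section 6).

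## 2 Background

**The SumProduct Problem.** We follow the notation of [11]. Fix a hypergraph $\mathcal H=(V,E)$ with $V=[\ell]$, in which every vertex lies in some hyperedge. Let $\sigma=(\mathbf D,\oplus,\otimes,\mathbf 0,\mathbf 1)$ be a commutative semiring. For each $e\in E$, the input $I$ lists the nonzero entries of a function $R_e$ from tuples over $e$ to $\mathbf D$. The listed tuples form the *support* of $R_e$, and $|I|$ is their total number. The value of a valuation $\tau$ of $V$ is
$$\mathsf{val}(\tau)=\bigotimes_{e\in E}R_e(\tau_e),$$
and $\tau$ is a *solution* if $\mathsf{val}(\tau)\ne\mathbf 0$. The task is to compute $\bigoplus_\tau\mathsf{val}(\tau)$.

The Boolean semiring gives BCQ evaluation, and the tropical semiring $(\min,+)$ gives the minimum weight of a solution. We write $\mathsf{SumProd}\langle\mathcal H\rangle$ for the variant in which $\sigma$ is accessed through an oracle. Semiring operations and equality tests take unit time. Hidden constants may depend on $\mathcal H$, and $\tilde O$ hides polylogarithmic factors.

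**Idempotent Semirings.** A semiring is *idempotent* if $a\oplus a=a$ for all $a$. It is then partially ordered by $a\le a'\iff a\oplus a'=a'$. In this order $\oplus$ is the least upper bound and $\otimes$ is monotone.

The semiring has *breadth at most $b$* if every finite sum equals the sum of at most $b$ of its terms. A list is *irredundant* if no member is $\le$ the sum of the others. An irredundant list has at most $b$ members. Its sublists have pairwise distinct sums, so a finite idempotent semiring has breadth at most $\log_2|\mathbf D|$.

**Notions of Width.** A *polymatroid* is a monotone submodular function $h:2^V\to\mathbb R$ with $h(\emptyset)=0$. It is *edge-dominated* if $h(e)\le1$ for all $e\in E$. We write $h(X\mid Y)=h(X\cup Y)-h(Y)$. This quantity is subadditive in $X$ and does not increase when $Y$ grows.

The $h$-width of $\mathcal H$ is the minimum, over tree decompositions, of the largest value of $h$ on a bag. Its supremum over edge-dominated polymatroids is $\mathsf{subw}(\mathcal H)$. Its supremum over the additive ones is $\mathsf{adw}(\mathcal H)$. For a graph, the function $h(X)=|X|/2$ shows that $\mathsf{adw}\ge(\mathsf{tw}+1)/2$, where $\mathsf{tw}$ is the treewidth.

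**Clique Embeddings.** Two vertex sets *touch* if some hyperedge meets both. An *embedding* of the $k$-clique is a family $\psi(1),\dots,\psi(k)$ of nonempty, connected, pairwise touching subsets of $V$. Its *weak edge depth* $\mathsf{wed}(\psi)$ is the largest number of these sets that one hyperedge meets. Then $\mathsf{emb}(\mathcal H)=\sup_{k,\psi}k/\mathsf{wed}(\psi)\ge1$.

The *Boolean Clique Conjecture* states that, for all $k\ge3$ and $\epsilon>0$, no combinatorial algorithm detects a $k$-clique in an $n$-vertex graph in time $O(n^{k-\epsilon})$.

**Theorem 1 ([11]).**

1. *For every clique embedding $\psi$, every tree decomposition of $\mathcal H$ has a bag that meets all the sets $\psi(i)$.*
2. *Under the Boolean Clique Conjecture, no combinatorial algorithm evaluates the BCQ of $\mathcal H$ in time $O(|I|^{\mathsf{emb}(\mathcal H)-\epsilon})$ for any $\epsilon>0$.*

**Disjunctive Rules.** A set of tuples satisfies the *functional dependency* $X\to Y$ if any two of its tuples that agree on $X$ also agree on $Y$. The set $X$ is a *key* if no two distinct tuples agree on $X$. Tables $U_1,\dots,U_s$ over $Z_1,\dots,Z_s\subseteq V$ *cover* a set $J$ of valuations if every $\tau\in J$ has $\tau_{Z_j}\in U_j$ for some $j$. We use PANDA in the following form.

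**Theorem 2 ([4]).** *Consider a fixed number of tables of total size $M$, together with some size bounds and functional dependencies that individual tables satisfy. Fix $Z_1,\dots,Z_s\subseteq V$. Suppose that $\min_j h(Z_j)\le\log B$ for every polymatroid $h$ such that*

- *$h(X)\le\log S$ for each given bound $S$ on the size of a table over $X$, and*
- *$h(Y\mid X)=0$ for each given dependency $X\to Y$.*

*Then a deterministic combinatorial algorithm computes, in time $\tilde O(M+B)$, tables over $Z_1,\dots,Z_s$ that cover the join of the input tables.*

Repeated attribute sets cause no difficulty. Input tables over the same set can be intersected, and equal sets $Z_j$ can share an output table.

## 3 The Pruning Width

For a nonempty set $C\subseteq V$, let $N[C]$ be the union of the hyperedges that meet $C$, and let $N(C)=N[C]\setminus C$. Throughout, $C$ ranges over nonempty sets.

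### 3.1 An Example

The *Wagner graph* $V_8$ has vertex set $\mathbb Z_8$, and $i$ is adjacent to $i\pm1$ and $i+4$. Its treewidth is 4, so dynamic programming takes time $n^5$ on domains of size $n$.

**Proposition 3.** *On domains of size $n$, the SumProduct problem for $V_8$ over the Boolean or tropical semiring can be solved combinatorially in time $O(n^4)$.*

*Proof.* It suffices to treat the tropical semiring, since weights in $\{0,\infty\}$ give the Boolean case. For each vertex $v$ and each assignment to its three neighbors, let $f_v$ give the least value of $x_v$ that minimizes the total weight of the three edges at $v$. This defines a table $T_v$ over $N[v]$ with $n^3$ tuples, which we compute in time $O(n^4)$. If a solution exists, the lexicographically first optimal solution lies in the join of these eight tables.

Let $d_0(x_0,x_1,x_4)$ count the values of $x_7$ that complete its argument to a tuple of $T_0$. Let $d_4(x_0,x_4,x_5)$ count the values of $x_3$ that complete its argument to a tuple of $T_4$.

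Loop over all $(x_0,x_2,x_4,x_5)$ and set $x_1=f_1(x_0,x_2,x_5)$. If $d_0\le d_4$, loop over the $d_0$ possible values of $x_7$. For each of them, set $x_3=f_3(x_2,x_4,x_7)$ and $x_6=f_6(x_2,x_5,x_7)$, and evaluate the resulting valuation. The values of $d_4$ sum to $n^3$, so this takes time $O(n^4)$.

We have now visited every tuple of the join with $d_0\le d_4$. Adding 4 to all indices exchanges $d_0$ and $d_4$, so the shifted loop visits the remaining tuples. ∎

The exponent 4 is optimal for combinatorial algorithms under the Boolean Clique Conjecture. Indeed, placing equality relations on the edges $01,23,45,67$ leaves the 4-clique query.

### 3.2 Definitions and Properties

In general, pruning can make progress as long as some set $C$ has a small table over $N[C]$ and is not yet determined by $N(C)$. The next definitions describe the situation in which no such set remains.

**Definition 4 (Pruning Width).** Let $h$ be a polymatroid. A set $C$ is *wide* if $h(N[C])=h(V)$, and *determined* if $h(C\mid N(C))=0$. We call $h$ *reduced* if every $C$ is wide or determined. The *pruning width* of $\mathcal H$ is
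$$\mathsf{prw}(\mathcal H)=\max\{h(V): h\text{ is reduced and edge-dominated}\}.$$

Choosing one of the two equations for each $C$ gives a bounded linear program. Hence the maximum exists, and it is rational and computable.

**Definition 5 (Coded Embedding Power).** A *coded embedding* is a finite set $\Sigma$ of valuations of $V$ such that, for every $C$, either $N[C]$ is a key of $\Sigma$ or $\Sigma$ satisfies $N(C)\to C$. Its *depth* is $d(\Sigma)=\max_{e\in E}|\pi_e\Sigma|$, where $\pi_e$ denotes projection. If $|\Sigma|\ge2$, its *rate* is $\log|\Sigma|/\log d(\Sigma)$. The *coded embedding power* $\mathsf{cemb}(\mathcal H)$ is the supremum of all rates.

**Theorem 6.** *Every hypergraph satisfies $\mathsf{emb}\le\mathsf{cemb}\le\mathsf{prw}\le\mathsf{subw}$.*

*Proof.* For the first inequality, let $\psi$ embed the $k$-clique. Each $a\in\{0,1\}^k$ defines the valuation $v\mapsto(a_i)_{i:\,v\in\psi(i)}$. These valuations form a set $\Sigma$ of size $2^k$ and depth $2^{\mathsf{wed}(\psi)}$. If $N[C]$ meets every $\psi(i)$, it is a key. Otherwise it misses some $\psi(j)$. Then no $\psi(i)$ is contained in $C$, because $\psi(i)$ touches $\psi(j)$. By connectivity, every $\psi(i)$ that meets $C$ also meets $N(C)$. Thus $N(C)\to C$ holds, and $\Sigma$ is a coded embedding.

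For the second inequality, take a uniformly random member of a coded embedding $\Sigma$. Let $h(X)$ be the entropy of its projection to $X$, divided by $\log d(\Sigma)$. Then $h$ is reduced and edge-dominated, and $h(V)$ is the rate of $\Sigma$.

For the third inequality, let $h$ be reduced. Suppose that some rooted tree decomposition has $h(\chi(t))<h(V)$ for every bag $\chi(t)$. Let $V_t$ be the union of the bags in the subtree at $t$. We prove $h(V_t)=h(\chi(t))$ by induction from the leaves.

Let $s$ be a child of $t$ for which $C=V_s\setminus\chi(t)$ is nonempty. Then $N[C]\subseteq V_s$ and $N(C)\subseteq\chi(t)$. By induction, $h(N[C])\le h(\chi(s))<h(V)$. So $C$ is determined, and $h(C\mid\chi(t))=0$. Summing over the children proves the claim. At the root, the claim contradicts our assumption. Hence the $h$-width of $\mathcal H$ equals $h(V)$. ∎

## 4 Upper Bounds

**Theorem 7.** *Fix a hypergraph $\mathcal H$.*

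1. *Over the Boolean and tropical semirings, a deterministic combinatorial algorithm solves the SumProduct problem in time $\tilde O(|I|^{\mathsf{prw}(\mathcal H)})$.*
2. *Given $b\ge1$ and oracle access to an idempotent semiring of breadth at most $b$, a randomized algorithm solves it with probability at least $2/3$ in time $b^{O(1)}\,\tilde O(|I|^{\mathsf{prw}(\mathcal H)})$.*

### 4.1 The Algorithm

For a tuple $u$ over $N[C]$, let
$$\mathsf{val}_C(u)=\bigotimes_{e:\,e\cap C\ne\emptyset}R_e(u_e).$$
If $u$ agrees with a valuation $\tau$ on $N(C)$, let $\tau[u]$ be the result of overwriting $\tau$ with $u$. The hyperedges that miss $C$ are unaffected, so
$$\mathsf{val}(\tau[u])=\mathsf{val}_C(u)\otimes\bigotimes_{e:\,e\cap C=\emptyset}R_e(\tau_e).\tag{1}$$

To *prune* a table over $N[C]$, we group its tuples by their projection to $N(C)$ and keep at most $b$ tuples in each group. The rule for choosing them is given in Section 4.2. We then distribute the kept tuples into at most $b$ tables, each of which satisfies $N(C)\to C$.

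The recursive procedure Search takes a family $P$ of nonempty sets. For each $C\in P$, it also takes a table $T_C$ over $N[C]$ that satisfies $N(C)\to C$. Let $J$ denote the join of these tables and the supports of all $R_e$. The procedure does not materialize $J$. The first call has $P=\emptyset$.

> **Search**$(P,(T_C)_{C\in P})$
>
> 1. If $V\in P$, output the tuple of $T_V$, if there is one, and return. There is at most one, since $N(V)=\emptyset$.
> 2. Compute tables $U_C$ over $N[C]$, for all $C\notin P$, that together cover $J$.
> 3. For each $C\notin P$, prune $U_C$. For each resulting table, call Search on $P\cup\{C\}$, with that table as $T_C$.

**Lemma 8.** *If the tables $T_C$ have size $\tilde O(|I|^{\mathsf{prw}(\mathcal H)})$, then Step 2 can be carried out in time $\tilde O(|I|^{\mathsf{prw}(\mathcal H)})$.*

*Proof.* We apply Theorem 2 with the size bound $|I|$ on each support and the dependencies $N(C)\to C$ for $C\in P$. Take a polymatroid that satisfies these constraints and divide it by $\log|I|$. The result is an edge-dominated polymatroid $h$ for which every $C\in P$ is determined. We must show that $w=\min_{C\notin P}h(N[C])$ is at most $\mathsf{prw}(\mathcal H)$.

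The truncation $h'(X)=\min\{h(X),w\}$ is again an edge-dominated polymatroid. Since $V\notin P$, we have $h'(V)=w$. With respect to $h'$, every $C\notin P$ is wide, and every $C\in P$ is still determined. So $h'$ is reduced, and $w\le\mathsf{prw}(\mathcal H)$. ∎

Call a solution $\tau$ *safe* if, for every $C$, pruning keeps $\tau_{N[C]}$ whenever the table being pruned contains it.

**Lemma 9.** *Search outputs every safe solution. If pruning takes time $b^{O(1)}\tilde O(1)$ per tuple, then Search runs in time $b^{O(1)}\tilde O(|I|^{\mathsf{prw}(\mathcal H)})$.*

*Proof.* A safe solution $\tau$ lies in $J$ in the first call. Suppose that it lies in $J$ in a call with $V\notin P$. Then some $U_C$ contains $\tau_{N[C]}$, and so does one of the tables obtained by pruning $U_C$. Thus $\tau$ lies in $J$ in one of the recursive calls. The family $P$ grows at each step, so eventually $V\in P$ and $\tau$ is output.

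The recursion has depth at most $2^\ell$ and branching at most $2^\ell b$. By Lemma 8 and induction over this constant depth, every table has size $\tilde O(|I|^{\mathsf{prw}(\mathcal H)})$. The time bound follows. ∎

### 4.2 Choosing the Tuples to Keep

The choices made for different sets $C$ must be compatible. Otherwise, each solution could be deleted from one of the tables. Over the tropical semiring, a fixed tie-breaking order is enough.

*Proof of Theorem 7(1).* As before, it suffices to treat the tropical semiring. Take $b=1$. In each group, keep the tuple of least weight $\mathsf{val}_C$. Break ties lexicographically, using a fixed order of the variables and of each domain.

Suppose that a solution exists, and let $\tau$ be the lexicographically first solution of minimum weight. If some $u$ were preferred to $\tau_{N[C]}$ in its group, then by (1) the valuation $\tau[u]$ would be lighter than $\tau$, or equally heavy and lexicographically earlier. Both are impossible, so $\tau$ is safe. We return the least weight of an output valuation, or $\infty$ if there is none. Lemma 9 completes the proof. ∎

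In a general idempotent semiring, elements may be incomparable, and multiplication may turn a strict inequality into a tie. We therefore replace tie-breaking by isolation, in the spirit of [19, 10].

Let $L=\lceil\log_2|I|\rceil+1$. For each variable independently, choose $j\in\{0,\dots,L-1\}$ uniformly, and keep each of its values independently with probability $2^{-j}$. Delete all input tuples that use a discarded value. We call the result a *random subinstance*.

**Lemma 10.** *Let $G$ be a nonempty set of solutions. With probability at least $(6L)^{-\ell}$, exactly one member of $G$ survives in a random subinstance.*

*Proof.* Consider a set of $s$ values of one variable, where $1\le s\le|I|$. With probability $1/L$ we choose the $j$ with $s\le2^j<2s$. Given this choice, exactly one of the values is kept with probability $s2^{-j}(1-2^{-j})^{s-1}\ge1/6$.

Apply this to the first coordinates of the members of $G$. If only $a_1$ is kept, apply it to the second coordinates of the members that begin with $a_1$, and so on. Each step uses fresh randomness. If all $\ell$ steps succeed, exactly one member survives. ∎

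*Proof of Theorem 7(2).* In each group, keep tuples whose values $\mathsf{val}_C$ form an irredundant list with the same sum as the whole group. To find them, insert the tuples one by one, and after each insertion delete redundant members one at a time. The list never has more than $b+1$ members, so this costs $b^{O(1)}$ operations per tuple.

For $c\in\mathbf D$, let $G_c=\{\tau:\mathsf{val}(\tau)\not\le c\}$. Suppose that $\tau$ is the only member of $G_c$ that survives in a subinstance. We claim that $\tau$ is safe in that subinstance. If pruning deletes $\tau_{N[C]}$ and keeps $u_1,\dots,u_r$ in its group, then
$$\mathsf{val}_C(\tau_{N[C]})\le\bigoplus_i\mathsf{val}_C(u_i).$$
By (1), $\mathsf{val}(\tau)\le\bigoplus_i\mathsf{val}(\tau[u_i])$, where all values are taken in the subinstance. Each $\tau[u_i]$ differs from $\tau$, so its value there is at most $c$. Hence $\mathsf{val}(\tau)\le c$, a contradiction.

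Let $Z$ be the set of all sums of values of solutions, including the empty sum. By the bound on the breadth, $|Z|\le(|I|^\ell+1)^b$. Run Search on $O(bL^{\ell+1})$ independent random subinstances, and return the sum $c^*\in Z$ of the values of all output valuations.

By Lemma 10 and a union bound, with probability at least $2/3$ every nonempty $G_c$ with $c\in Z$ has exactly one survivor in some round. That survivor is output, by Lemma 9. No member of $G_{c^*}$ can have been output, so in this event $G_{c^*}$ is empty. Then every solution has value at most $c^*$, and $c^*$ is the correct answer. ∎

## 5 Examples of Separation and Tightness

In this section $\mathcal H$ is a graph, $h$ is a reduced edge-dominated polymatroid, and $W=h(V)$. If $u$ and $v$ are adjacent, then $h(u\mid v)\le1-h(v)$. So every set $Y$ of neighbors of $v$ satisfies
$$h(Y\cup\{v\})\le|Y|-(|Y|-1)\,h(v).\tag{2}$$
We write $a$ for the average of $h(v)$ over all vertices.

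### 5.1 The Wagner Graph

**Theorem 11.** $\mathsf{prw}(V_8)\le12/5<5/2\le\mathsf{adw}(V_8)$.

*Proof.* The eight edges $\{i,i+1\}$ and the edges $\{0,4\}$ and $\{1,5\}$ pairwise touch. A set of at most four vertices that meets the first eight must consist of all even or all odd vertices, and then it misses one of the last two. By Theorem 1(1), every tree decomposition has a bag of size at least 5. Hence $\mathsf{adw}\ge5/2$.

Now suppose that $W>12/5$. We first show that no single vertex is wide. By (2), a wide vertex $v$ satisfies $W\le3-2h(v)$, so $h(v)<3/10$. Suppose, by symmetry, that $0$ is wide. If a neighbor $u$ of $0$ is also wide, then covering $N[0]$ by $u$ and two edges gives $W\le h(u)+2<12/5$. Otherwise the pairwise nonadjacent vertices $1,4,7$ are all determined, and
$$W=h(\{0,2,3,5,6\})\le h(0)+2<12/5.$$
Both cases are impossible, so every vertex is determined. Consequently $h(V\setminus S)=W$ for every independent set $S$.

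The sets $N[0]=\{0,1,4,7\}$ and $\{0,1,2,4,5\}$ have union $V\setminus\{3,6\}$, and $\{3,6\}$ is independent. We may drop $0$ from the first set and $1$ from the second without changing their values under $h$. Submodularity therefore gives
$$W+h(\{0,1,4\})\le h(1)+h(4)+h(7)+h(2)+h(\{0,4,5\}).$$
Add the same inequality with all indices shifted by 4. The triples cancel, leaving $2W\le\sum_v h(v)$. That is, $W\le4a$.

The set $\{0,3,6\}$ is also independent, so
$$W\le h(7)+h(\{1,5\})+h(2\mid1)+h(4\mid5)\le3+h(7)-h(1)-h(5).$$
Averaging over the eight rotations gives $W\le3-a$. Thus $5W\le4a+4(3-a)=12$, a contradiction. ∎

### 5.2 Blown-up Pentagons

Let $P_t$ consist of five independent sets $X_i$, $i\in\mathbb Z_5$, each of size $t$, with all edges between $X_i$ and $X_{i+1}$.

**Theorem 12.** *For every $t\ge30$,*
$$\mathsf{emb}(P_t)=\mathsf{prw}(P_t)=\frac{5t^2}{4t-1}<\frac{3t}{2}\le\mathsf{adw}(P_t).$$

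*Proof.* If $e$ is an edge between $X_i$ and $X_{i+1}$, then $N[e]$ contains everything except the independent set $X_{i+3}$. So any two edges touch. The $5t^2$ edges thus form a clique embedding, whose weak edge depth is $4t-1$. This gives $\mathsf{emb}\ge5t^2/(4t-1)$.

By Theorem 1(1), every tree decomposition has a bag that meets all edges. An independent set has at most $2t$ vertices, so this bag has at least $3t$. Hence $\mathsf{adw}\ge3t/2$.

By Theorem 6, it remains to show that $W\le5t^2/(4t-1)$. Write $X_{23}$ for $X_2\cup X_3$, and similarly for other unions. Put
$$x_i=h(X_i),\qquad q_i=h(X_{i-1}\cup X_{i+1}),\qquad\delta_i=h(X_i\mid X_{i-1}\cup X_{i+1}).$$
Apply submodularity to $X_{123}$ and $X_{234}$, and use $h(X_{1234})\ge W-\delta_0$. This gives
$$W+h(X_{23})\le q_2+q_3+\delta_0+\delta_2+\delta_3.\tag{3}$$
All neighbors of $X_1$ and $X_4$ lie in $X_{023}$, so
$$W\le h(X_{023})+\delta_1+\delta_4.\tag{4}$$

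*Case 1: every $\delta_i$ is zero.* Submodularity gives both
$$h(X_{023})\le h(X_{23})+x_0\quad\text{and}\quad h(X_{023})\le h(X_{23})+q_1-x_2.$$
Substitute each of these into (4), and add two copies of (3). We obtain
$$4W\le q_1+2q_2+2q_3+x_0-x_2.$$
Averaging over the five rotations yields $4W\le5q$, where $q$ is the average of the $q_i$.

Subadditivity gives $q\le2ta$. Applying (2) with $Y=N(v)$ and averaging over $v$ gives $q\le2t-(2t-1)a$. Eliminating $a$, we get $(4t-1)q\le4t^2$. Therefore $W\le5t^2/(4t-1)$.

*Case 2: some $\delta_i$ is positive, say $\delta_0$.* Define
$$y_i=\max\{h(X_i\cup\{z\}):z\in X_{i-1}\cup X_{i+1}\}\ge x_i.$$
Whenever $\delta_i>0$, some $v\in X_i$ is not determined, so it is wide. Then $q_i+\delta_i=W=h(N[v])$, and
$$\delta_i=h(v\mid N(v))\le h(v\mid X_{i+1})\le y_{i+1}-x_{i+1}.$$
It follows that $x_{i+1}+\delta_i\le y_{i+1}$ for every $i$. In particular,
$$W=q_0+\delta_0\le x_4+x_1+\delta_0\le y_1+y_4.\tag{5}$$
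Next add (3) and (4), using $h(X_{023})\le h(X_{23})+x_0$ and $q_i\le x_{i-1}+x_{i+1}$. This gives
$$2W\le\sum_i(x_i+\delta_i)\le\sum_i y_i.\tag{6}$$

We claim that $y_i+y_j\le t+3/2$ when $j=i\pm1$. Let $m_i=\max_{v\in X_i}h(v)$. Covering $X_i\cup\{z\}$ by one edge and $t-1$ vertices gives $y_i\le1+(t-1)m_i$, and likewise for $j$. This proves the claim if $m_i+m_j\le1$. Otherwise we may assume that $m_j>1/2$. By (2), $x_j\le t-(t-1)m_i$. Also, $h(z\mid X_j)\le1-m_j<1/2$ for every $z\in X_{j-1}\cup X_{j+1}$. So $y_j\le t-(t-1)m_i+1/2$, and the claim follows again.

Finally, add (5) and two copies of (6):
$$5W\le(y_0+y_1)+(y_0+y_4)+2(y_1+y_2)+2(y_3+y_4)\le6t+9.$$
For $t\ge30$ we have $(6t+9)(4t-1)=24t^2+30t-9\le25t^2$. Hence $W\le5t^2/(4t-1)$ in this case too. ∎

Theorems 1, 7 and 12 give matching bounds.

**Corollary 13.** *For $t\ge30$, the BCQ of $P_t$ has a combinatorial algorithm with running time $\tilde O(|I|^{5t^2/(4t-1)})$. Under the Boolean Clique Conjecture, no combinatorial algorithm has a smaller exponent.*

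## 6 The Oracle Problem and the Boat Queries

The lower bounds of [11] for non-combinatorial algorithms assume the Min-Weight Clique Conjecture, which Alman and Vassilevska Williams have refuted [5]. For $\mathsf{SumProd}\langle\mathcal H\rangle$, we now recover and strengthen these bounds without any hypothesis.

Call a semiring *word-sized* if each element has a unique name of $O(\log|I|)$ bits. The oracle takes an operation and two names, and returns the name of the result. It reports an error if an argument is not a name. An algorithm may inspect, compare and make up names freely, so a lower bound for circuits does not apply to it.

**Theorem 14.** *Fix $\mathcal H$, and consider randomized algorithms that solve $\mathsf{SumProd}\langle\mathcal H\rangle$ with probability at least $2/3$ over all word-sized idempotent semirings.*

1. *There is such an algorithm that runs in polynomial time and makes $\tilde O(|I|^{\mathsf{cemb}(\mathcal H)})$ oracle calls.*
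2. *If $\mathcal H$ has a coded embedding of rate $\rho$, then every such algorithm makes $\Omega(|I|^\rho)$ oracle calls in the worst case, for infinitely many input sizes.*

*Hence the optimal exponent of the number of oracle calls is $\mathsf{cemb}(\mathcal H)$.*

### 6.1 The Upper Bound

*Proof of Theorem 14(1).* The breadth is $O(\log|I|)$. We run the algorithm of Theorem 7(2), but implement Step 2 by the greedy construction from [4].

Compute $J$ by brute force, which needs no oracle calls. Choose a maximal subset $\Sigma\subseteq J$ for which every $N[C]$ with $C\notin P$ is a key. By maximality, the tables $U_C=\pi_{N[C]}\Sigma$ cover $J$. The set $\Sigma$ inherits from $J$ the dependencies $N(C)\to C$ for $C\in P$. It is therefore a coded embedding of depth at most $|I|$, and $|U_C|\le|I|^{\mathsf{cemb}(\mathcal H)}$. The oracle is used only to prune these tables and to sum the values of the outputs. ∎

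### 6.2 The Lower Bound

We build one semiring for each valuation $z$ in a coded embedding, together with a reference semiring. The answers differ, but one oracle call can distinguish only a constant number of these semirings from the reference.

*Proof of Theorem 14(2).* Assume first that $\rho>1$. Coordinatewise powers of a coded embedding are coded embeddings of the same rate. So we may take $\Sigma$ with arbitrarily large depth $d$ and with $|\Sigma|=d^\rho$. Rename the values of each variable to lie in $[d]$.

**Small and large types.** For $F\subseteq E$, let $V(F)$ be the union of its hyperedges. Let $\partial F$ be the set of vertices of $V(F)$ that also lie in a hyperedge outside $F$. Call $F$ *large* if $V(F)$ is a key of $\Sigma$, and *small* otherwise. Subsets of small sets are small. The set $E$ is large. Since $\rho>1$, the empty set and all singletons are small.

If $F$ is small, then $\Sigma$ satisfies $\partial F\to V(F)$. To see this, let $C=V(F)\setminus\partial F$, and assume that it is nonempty. The set $N[C]\subseteq V(F)$ is not a key, so $N(C)\to C$ holds. Moreover, $N(C)\subseteq\partial F$.

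**Monomials.** A *monomial of type $F$* is a family $\mu=(\mu_e)_{e\in F}$ with $\mu_e\in[d]^e$. Its tuples need not agree on shared variables. For a valuation $\tau$, write $\tau|F=(\tau_e)_{e\in F}$.

The *weight* of $\mu$ is an integer vector with one coordinate for each triple $(v,e,f)$ such that $e,f\in E$ and $v\in e\cap f$. This coordinate is $\mu_e(v)-\mu_f(v)$, where we read $\mu_e(v)$ as $0$ if $e\notin F$. Weights add under unions of monomials of disjoint types. The weight of $\tau|E$ is zero. The weight of $\tau|F$ determines $\tau$ on $\partial F$, as we see by taking $e\in F$ and $f\notin F$.

Fix $z\in\Sigma\cup\{\bot\}$. If $F$ is small, the *good* monomials of type $F$ are the monomials $\tau|F$ with $\tau\in\Sigma$. If $F$ is large, the only good monomial is $z|F$, and there is none when $z=\bot$. The preceding observations give two properties.

- **(P1)** Every subfamily of a good monomial is good.
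- **(P2)** Two good monomials of the same type and weight are equal.

**The semiring.** A *term* of type $F$ is either a good monomial of type $F$ or a *placeholder* $\langle F,w\rangle$. Here $w$ may be the weight of any monomial of type $F$, and we regard it as the weight of the placeholder. Order the terms of type $F$ lexicographically by weight, placing a good monomial above the placeholder of the same weight. By (P2), this order is total.

We multiply two terms of disjoint types as follows. If both are monomials and their union is good, the product is that union. Otherwise it is the placeholder whose type is the union of the types and whose weight is the sum of the weights.

This product is commutative, and the empty monomial is its identity. It is associative: by (P1), either bracketing of three terms gives a monomial exactly when all three are monomials and their union is good. It is also monotone. Indeed, let $s<s'$ be terms of the same type, and let $u$ have a disjoint type. If $s$ has smaller weight than $s'$, then $su$ has smaller weight than $s'u$. Otherwise $s$ is a placeholder, so $su$ is the least term of its weight, and again $su\le s'u$.

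An element of the semiring $\sigma_z$ is a function $\alpha$ that assigns to each $F\subseteq E$ either a term of type $F$ or the symbol $-\infty$. This symbol lies below all terms and absorbs products. Define
$$(\alpha\oplus\beta)(F)=\max\{\alpha(F),\beta(F)\},\qquad(\alpha\otimes\beta)(F)=\max_{G\subseteq F}\alpha(G)\,\beta(F\setminus G).$$
The element $\mathbf 0$ is identically $-\infty$. The element $\mathbf 1$ has the empty monomial at $\emptyset$ and $-\infty$ elsewhere.

A monotone product on totally ordered sets distributes over maxima. Hence $\otimes$ is associative and distributes over $\oplus$, and $\sigma_z$ is a commutative idempotent semiring. We name an element by listing its $2^{|E|}$ entries. This takes $O(\log d)$ bits, with a constant that depends only on $\mathcal H$.

**The instance.** For $u\in\pi_e\Sigma$, let $R_e(u)$ have the monomial $u$ at type $\{e\}$ and $-\infty$ elsewhere. Singletons are small, so this input is the same string for all $z$. Its size is $\Theta(d)$.

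The value of each solution $\tau$ has a single finite entry, at type $E$. This entry is $z|E$ if $\tau=z$, and $\langle E,0\rangle$ otherwise. So the answer has the entry $\langle E,0\rangle$ over $\sigma_\bot$, and the entry $z|E$ over $\sigma_z$ for $z\in\Sigma$.

**Indistinguishability.** Say that an oracle call *exposes* $z\in\Sigma$ if, for some large $F$, the monomial $z|F$ is an entry of an argument or the union of one entry from each argument. Since $z|F$ determines $z$, each call exposes at most a constant number $K$ of valuations. A call that does not expose $z$ receives the same response from $\sigma_z$ and from $\sigma_\bot$, including when that response is an error.

Suppose that an algorithm makes at most $Q$ calls. For each choice of its random bits, its run over $\sigma_\bot$ exposes at most $KQ$ valuations. So some $z$ is exposed with probability at most $KQ/|\Sigma|$. Unless $z$ is exposed, the runs over $\sigma_z$ and $\sigma_\bot$ coincide. The two correct answers differ, and each is returned with probability at least $2/3$. Therefore $KQ/|\Sigma|\ge1/3$, and $Q=\Omega(d^\rho)=\Omega(|I|^\rho)$.

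**The case $\rho=1$.** Let $\sigma_\bot$ be $(\max,\min)$ on the chain $0<1<\dots<d+1$. For $z\in[d-1]$, obtain $\sigma_z$ by moving $z$ to just below $d+1$. Let one variable range over $[d]$, and give each other variable a single value. Annotate each tuple with the value it gives to the first variable, or with $d+1$ if that variable does not occur in it. The answer is $d$ over $\sigma_\bot$ and $z$ over $\sigma_z$. A call distinguishes the two semirings only if $z$ is an argument, so the same averaging gives $Q=\Omega(d)$. ∎

### 6.3 The Boat Queries

The *hyper-boat* $Q_{hb}$ has the hyperedges $\{y_1,y_2,y_3\}$ and $\{z_1,z_2,z_3\}$, and the three edges $\{y_i,z_i\}$. The *boat* $Q_b$ consists of the three paths $p,y_i,z_i,q$. Their clique embedding powers are $7/4$ and $17/9$, respectively [11]. The octahedron $K_{2,2,2}$ also has a gap, with $\mathsf{emb}=9/4$ and $\mathsf{subw}=5/2$ [8].

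**Corollary 15.** *Over word-sized semirings, the optimal running-time exponent of $\mathsf{SumProd}\langle\mathcal H\rangle$ is $2$ for both boat queries and $5/2$ for the octahedron.*

*Proof.* For $Q_{hb}$, let $\Sigma$ consist of all valuations over $\mathbb Z_2$ with $y_1+y_2+y_3=z_1+z_2+z_3=0$. For $Q_b$, also set $p=(y_1,y_2)$ and $q=(z_1,z_2)$. In both cases $|\Sigma|=16$ and the depth is 4.

Suppose that $N[C]$ is not a key. By symmetry, assume that it does not determine $(z_1,z_2,z_3)$. Then it contains at most one $z_i$ and does not contain $q$. So $C$ contains at most one $y_i$, and otherwise at most the vertex $p$. It follows that $N(C)$ contains $p$ or two of the $y_i$, and hence determines $C$. Thus $\Sigma$ is a coded embedding of rate 2.

For the octahedron, take the 32 vectors in $\mathbb Z_2^6$ with sum zero. Every $N[C]$ has at least five vertices and is a key. The depth is 4, so the rate is $5/2$.

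Theorem 14(2) now gives the lower bounds. The upper bounds hold over every semiring by the algorithm of [3], whose exponent is the fractional hypertree width. This width is at most 2 for $Q_{hb}$, which is covered by two hyperedges. It is at most 2 for $Q_b$, since deleting $p$ leaves a tree. For the octahedron, take as bags the closed neighborhoods of two opposite vertices. Each is spanned by a 5-cycle, so the width is at most $5/2$. ∎

## 7 Related Work

**Conjunctive Query Evaluation.** Jaguar and Guanaco [1] are recent alternatives to PANDA that also target the submodular width. Fast matrix multiplication improves on that width for some queries [2]. Bringmann and Gorbachev [7] showed that $\mathsf{emb}=\mathsf{subw}$ for all graphs with $\mathsf{subw}<2$, so pruning gives no gain on those graphs. The quadratic lower bounds for the boat in [14, 7] rest on additive hypotheses that have since been refuted [5]. Our coded embedding of the boat uses the same linear structure as those reductions.

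**Circuits.** Tropical circuits for a query are governed by its entropic width [12]. Monotone arithmetic circuits for a graph pattern need size $\Omega(n^{\mathsf{tw}+1})$ [15]. Our algorithms avoid these bounds because they compare intermediate values and branch on the result. Jukna and Seiwert [20] showed that greedy algorithms beat pure dynamic programming for minimum spanning trees. Section 5 gives such a separation for fixed conjunctive queries.

**Dominance and Guessing Numbers.** Discarding dominated assignments is a classical technique in constraint satisfaction [13]. The number of valuations in which every vertex is a function of its neighbors is measured by the *guessing number* of Riis [18]. The entropy bounds for the 5-cycle and for cubic circulant graphs are known from that setting and from index coding [18, 6]. Section 5 adapts them to edge-dominated polymatroids in which some vertices may be wide. Our contribution is to use these bounds in an evaluation algorithm for inputs that have no dependencies. The weights in Section 6 use the standard device of testing equalities by cancellation, as in [9].

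## 8 Conclusion

Pruning gives combinatorial algorithms whose exponent, on some queries, is below the adaptive width. On large blown-up pentagons it reaches the clique embedding power. Over word-sized idempotent semirings, the coded embedding power is the exact exponent of the number of oracle calls.

Several questions remain open. Our lower bounds use specially constructed semirings, so they do not settle the combinatorial complexity of the Boolean boat query. We do not know whether the exponent $\mathsf{cemb}$ can always be attained in running time, or how large the ratio $\mathsf{adw}/\mathsf{prw}$ can be. Finally, pruning discards solutions, and it would be interesting to know whether any combinatorial algorithm counts the solutions of the Wagner query in time $O(n^{5-\epsilon})$.
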